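# A SHORT PROOF OF MODEL SUPERINDUCTION FOR MIXTURES OF G-PRIORS

Claude

*Autonomous unpublished manuscript*

We study Bayes factors between nested linear models under mixtures of $g$-priors, when neither model need contain the data generating process. Fontana and Sansó showed that, apart from degenerate cases, the larger model is eventually preferred, and they named this model superinduction. We give a short, self-contained proof for their whole class of hyper-priors. It rests on one finite-sample inequality, which bounds the Bayes factor in terms of the gain in $R^2$. No integral is approximated, and no limit of a sample quantity is computed. The same argument gives almost sure convergence, allows any proper hyper-prior under the smaller model, and only needs the additional signal to grow faster than $\log n$.

*MSC2020 subject classifications:* Primary 62F15; secondary 62F05, 62J05.

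*Keywords and phrases:* Bayes factor, $g$-prior, nested linear models, $\mathcal M$-open model comparison.

## 1. Introduction.

Let $M_\gamma: Y=X\alpha+K_\gamma\beta_\gamma+\epsilon$ be a linear model, and let $M_{\gamma'}$ be obtained from it by adding covariates. The data may come from one of the candidate models (the $\mathcal M$-closed setting) or from none of them (the $\mathcal M$-open setting). In either setting, the two models can be compared by giving their coefficients the $g$-prior of Zellner (1986), placing a hyper-prior on $g$, and computing the Bayes factor $BF_{\gamma:\gamma'}$. This is a ratio of two integrals over $g$, and they seldom have a closed form.

Large sample results have usually been obtained by evaluating or approximating both integrals. In the $\mathcal M$-closed setting, Fernández, Ley and Steel (2001) treat non-random $g$, Liang et al. (2008) treat mixtures by Laplace approximation, and Maruyama and George (2011) choose a hyper-prior that makes the integrals explicit. Bayarri et al. (2012) state a result for general hyper-priors, referring to Liang et al. (2008) for its proof. Moreno, Serrano-Pérez and Torres-Ruiz (2025) proceed one prior at a time.

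In the $\mathcal M$-open setting, Mukhopadhyay and Samanta (2017) use a two-sided approximation of the marginal density under an inverse gamma hyper-prior. Chatterjee, Maitra and Bhattacharya (2020) deduce almost sure exponential rates from the general theory of Shalizi (2009), subject to its regularity conditions. Rossell (2022) gives rates for Zellner's prior in terms of a non-centrality parameter.

The closest work to ours is Fontana and Sansó (2023), whose Theorem 3 establishes *model superinduction*: for three families of hyper-priors, $BF_{\gamma:\gamma'}\to0$ outside of degenerate cases. For beta priors, their proof uses an expansion of the marginal density, with errors controlled by incomplete gamma bounds (their Proposition 1). For priors defined by moment conditions, it uses a chain of convergence and uniform integrability results (their Lemmas 4–11 and Corollary 3).

In this paper we prove that theorem with one-sided bounds alone. We bound the evidence for the smaller model by its likelihood ratio, and we bound the evidence for the larger model from below by discarding small values of $g$. Both devices are classical. The first goes back at least to Edwards, Lindman and Savage (1963), and a version of it appears in Fontana and Sansó's proof of their Theorem 1. The second is the prior mass argument of Schwartz (1965). As in Fontana and Sansó's proof, an exponential factor then defeats a polynomial one. Our contribution is to combine the two bounds into an inequality that holds for all hyper-priors and involves the data through a single statistic.

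Section 2 gives the set-up. Section 3 describes the priors and proves two short lemmas, and Section 4 proves the theorem. Section 5 discusses its scope. The Appendix, which is not used in the proof, shows that the order $\log n$ cannot be lowered.

## 2. Nested models and set-up.

The matrix $X$ has $q$ columns, which are common to all models and by themselves form the null model $M_\emptyset$. The matrices $K_\gamma$ and $K_{\gamma'}$ have $p$ and $m$ columns, and every column of $K_\gamma$ is a column of $K_{\gamma'}$. The integers $q$ and $0\le p<m$ are fixed, and $n>q+m$. We take $(X,K_{\gamma'})$ to have full column rank, with $K_{\gamma'}^TX=0$. The data are
$$y=X\alpha+\mu+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\qquad X^T\mu=0,$$
where $\mu=\mu_n$ need not lie in the span of the covariates.

Let $P_\gamma$ and $P_{\gamma'}$ be the orthogonal projections onto the column spaces of $K_\gamma$ and $K_{\gamma'}$. Then $Q=P_{\gamma'}-P_\gamma$ is an orthogonal projection of rank $m-p$, and $QX=0$. Writing $RSS$ for a residual sum of squares, we define the gain in $R^2$ and its population analogue by
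$$\delta=\frac{RSS_\gamma-RSS_{\gamma'}}{RSS_\emptyset},\qquad \rho_n=\frac{\|Q\mu\|^2}{\|\mu\|^2+n\sigma^2}.$$
All three residual sums are positive with probability one. Since $RSS_\gamma-RSS_{\gamma'}=\|Qy\|^2$ and $RSS_\emptyset\le\|y-X\alpha\|^2$, we have
$$\delta\ \ge\ \frac{\|Q\mu+Q\epsilon\|^2}{\|\mu+\epsilon\|^2}.\tag{1}$$

## 3. $g$-priors.

Under $M_\gamma$ we take $\pi(\alpha,\sigma^2)\propto1/\sigma^2$ and $\beta_\gamma\mid\sigma^2,g\sim\mathcal N(0,g\sigma^2(K_\gamma^TK_\gamma)^{-1})$. The hyper-prior $\pi_\gamma$ on $g$ is proper and may depend on $n$. We write $\mathbb E_\gamma$ for expectation under it, with the data held fixed. Put
$$u=\frac1{1+g},\qquad \nu=\frac{n-q}2,\qquad r_\gamma=\frac{RSS_\gamma}{RSS_\emptyset}\in(0,1].$$
In this notation, the standard expression for the Bayes factor (Liang et al., 2008) is
$$BF_{\gamma:\emptyset}=\mathbb E_\gamma\left[u^{p/2}\{r_\gamma+(1-r_\gamma)u\}^{-\nu}\right].\tag{2}$$
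To check it, note that the flat prior on $\alpha$ leaves only the component of $y$ orthogonal to $X$. Given $\sigma^2$ and $g$, that component is centered normal, with variance $\sigma^2/u$ in the $p$ directions spanned by $K_\gamma$ and $\sigma^2$ in the others. Integrating out $\sigma^2$ gives (2). The same formula holds for $M_{\gamma'}$, with $m$ in place of $p$.

### 3.1. *Hyper-priors on g.*

The class $\mathcal G$ of Fontana and Sansó (2023) consists of three families.

*Maruyama and George prior.* Here $g\sim\text{BetaPrime}(b,a)$, or equivalently $u\sim\text{Be}(a,b)$. The constant $a>0$ is fixed, and $b=(n-m-q)/2-a$ for a model with $m$ covariates.

*Beta priors.* Here $u\sim\text{Be}(a,b)$, with $a,b>0$ fixed.

*Priors with moment conditions.* Here $\mathbb E(n^ku)\to C$ and $\mathbb E(1/(n^ku))\to C^*$, for some $k\ge1$ and $C,C^*\in(0,\infty)$.

We need only one property of these priors.

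**LEMMA 1.** *If $\pi_{\gamma'}\in\mathcal G$, there is a constant $A>0$ such that, for all large $n$,*
$$\pi_{\gamma'}\left(n^{-A}\le u\le A/n\right)\ \ge\ n^{-A}.$$

PROOF. In the first two families, $b_0\le b\le n$ for some constant $b_0>0$ and all large $n$. Hence $\mathbf B(a,b)\le\mathbf B(a,b_0)$, and $(1-u)^{b-1}\ge(1-1/n)^{n-1}\ge1/e$ for $u\le1/n$. Integrating the beta density gives
$$\pi_{\gamma'}\left(n^{-2}\le u\le n^{-1}\right)\ \ge\ \frac{n^{-a}-n^{-2a}}{e\,a\,\mathbf B(a,b_0)},$$
so $A=a+2$ suffices.

In the third family, take $A>\max\{k,2C\}$. By Markov's inequality and $n\le n^k$, the mass outside the interval is at most
$$\frac{\mathbb E(n^ku)}{A}+n^{k-A}\,\mathbb E\left(\frac1{n^ku}\right)\ \longrightarrow\ \frac CA<\frac12.\qquad\square$$

### 3.2. *A bound for Bayes factors.*

The next inequality takes the place of all approximations to (2).

**LEMMA 2.** *For any proper hyper-priors $\pi_\gamma$ and $\pi_{\gamma'}$,*
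$$BF_{\gamma':\gamma}\ \ge\ e^{\nu\delta/2}\ \mathbb E_{\gamma'}\left[u^{m/2}\,1_{\{u\le\delta/2\}}\right].$$

PROOF. Since $0<u\le1$ and $r_\gamma\le1$, formula (2) gives $BF_{\gamma:\emptyset}\le r_\gamma^{-\nu}$. Since $r_{\gamma'}=r_\gamma-\delta$, for $u\le\delta/2$ we have
$$r_{\gamma'}+(1-r_{\gamma'})u\ \le\ r_\gamma-\delta/2\ \le\ r_\gamma(1-\delta/2)\ \le\ r_\gamma e^{-\delta/2}.$$
Thus (2) also gives $BF_{\gamma':\emptyset}\ge r_\gamma^{-\nu}e^{\nu\delta/2}\,\mathbb E_{\gamma'}[u^{m/2}1_{\{u\le\delta/2\}}]$. Dividing this bound by the first proves the lemma. $\square$

## 4. Model superinduction.

In our notation, the conditions for Theorem 3 of Fontana and Sansó (2023) are the following.

**ASSUMPTIONS 1.**

A1. $\|\mu\|^2/n\to C_\mu\in(0,\infty)$.

A2. $\liminf_{n\to\infty}\|Q\mu\|^2/n>0$.

A1 is their assumption of the same name. A2 expresses the absence of their three exceptions, which are that $M_\gamma$ is true, that the added covariates are collinear with those of $M_\gamma$ in the limit, and that $\mu$ lies in the kernel of $Q$ in the limit. (The third is printed with $\notin$. The Appendix shows that $\in$ is the case that has to be excluded.)

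To see the correspondence, let $Z$ be the matrix of added covariates multiplied on the left by $I-P_\gamma$, so that $Q=Z(Z^TZ)^{-1}Z^T$. Write $V$ and $v$ for the limits of $Z^TZ/n$ and $Z^T\mu/n$. The first exception forces $v=0$, the second says that $V$ is singular, and the third says that $v=0$. In all other cases, $\|Q\mu\|^2/n\to v^TV^{-1}v>0$. The original proof uses the exceptions in just this way: its Lemma 8 needs $r_\gamma$ and $r_{\gamma'}$ to have distinct limits, which under A1 means that $\|Q\mu\|^2/n$ has a positive limit.

Under A1 and A2, $\rho_n$ is eventually bounded away from zero. Our proof needs less than this, and it does not need any of the above limits to exist.

**THEOREM 1 (Model superinduction).** *Let $\pi_{\gamma'}\in\mathcal G$, and let $\pi_\gamma$ be any proper hyper-prior. If $n\rho_n/\log n\to\infty$, then with probability one*
$$BF_{\gamma:\gamma'}\le e^{-n\rho_n/200}\qquad\text{for all large }n.$$
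*In particular, under A1 and A2, $BF_{\gamma:\gamma'}\to0$ exponentially fast, almost surely and hence in probability.*

PROOF. Markov's inequality applied to $e^{\chi^2_d/4}$ gives $\mathbb P(\chi^2_d>t)\le2^{d/2}e^{-t/4}$. Since $\|Q\mu\|^2/\sigma^2\ge n\rho_n$, it follows that
$$\mathbb P\left(\|\epsilon\|^2>4n\sigma^2\right)\le2^{n/2}e^{-n},\qquad \mathbb P\left(\|Q\epsilon\|>\tfrac12\|Q\mu\|\right)\le2^{(m-p)/2}e^{-n\rho_n/16}.$$
Both bounds are summable in $n$. By the Borel–Cantelli lemma, with probability one neither event occurs for large $n$, and then (1) gives
$$\delta\ \ge\ \frac{\|Q\mu\|^2/4}{2\|\mu\|^2+8n\sigma^2}\ \ge\ \frac{\rho_n}{32}.$$
As $n\rho_n\to\infty$, the interval in Lemma 1 eventually lies inside $\{u\le\delta/2\}$. On that interval $u^{m/2}\ge n^{-Am/2}$, so Lemmas 1 and 2 give
$$\log BF_{\gamma':\gamma}\ \ge\ \frac{(n-q)\rho_n}{128}-A\left(1+\frac m2\right)\log n.$$
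Because $\log n=o(n\rho_n)$, the right side exceeds $n\rho_n/200$ for all large $n$. $\square$

The proof is the same in the $\mathcal M$-closed and $\mathcal M$-open settings, and it does not depend on how the samples for different $n$ are related. The consequences that Fontana and Sansó draw for sub-exponential model space priors follow at once.

**COROLLARY 1.** *Under the conditions of Theorem 1, suppose that $\Pr[M_\gamma]/\Pr[M_{\gamma'}]\le e^{o(n\rho_n)}$. Then $\Pr[M_\gamma\mid y]\to0$ almost surely. If the set of covariates is finite, and these conditions hold for every proper submodel compared with the full model $M_F$, then $\Pr[M_F\mid y]\to1$ almost surely.*

PROOF. We have $\Pr[M_\gamma\mid y]\le BF_{\gamma:\gamma'}\Pr[M_\gamma]/\Pr[M_{\gamma'}]$, which gives the first claim. Summing over the finitely many proper submodels gives the second. $\square$

## 5. Discussion.

The proof is short because the factor $r_\gamma^{-\nu}$ cancels in Lemma 2. After that, the fit of the individual models plays no role, and a crude lower bound on $\delta$ is enough. In exchange, the constant $1/200$ is not sharp, and we do not recover the approximations to the posterior shrinkage that Fontana and Sansó derive from their expansion.

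The class $\mathcal G$ enters only through Lemma 1. If $g/n$ has a fixed distribution on $(0,\infty)$, the conclusion of that lemma holds for any $A\ge2$ such that $\pi_{\gamma'}(1/A\le g/n\le A)>0$. Theorem 1 therefore also covers the Zellner–Siow and hyper-$g/n$ priors studied by Liang et al. (2008).

Under A1 and A2, the parameter $a$ of the Maruyama and George prior may also tend to infinity with $a=o(n)$, as it does in the new hyper-prior that Fontana and Sansó propose. Indeed, $\mathbb E(u)=a/(a+b)\to0$, and $\mathbb E(1/u)=(a+b-1)/(a-1)\le n$ for large $n$. Markov's inequality then gives $\pi_{\gamma'}(n^{-2}\le u\le c)\to1$ for every $c>0$. Taking $c<\liminf\rho_n/64$, the bound $\delta\ge\rho_n/32$ and Lemma 2 show that, almost surely, $BF_{\gamma':\gamma}\ge\frac12n^{-m}e^{\nu c}$ for all large $n$.

## APPENDIX

Under A1, the condition in Theorem 1 says that $\|Q\mu\|^2/\log n\to\infty$. The next result shows that this order cannot be lowered for the class $\mathcal G$, which contains the point mass at $g=n$. It also shows that the case $Q\mu=0$ must be excluded, even when $M_\gamma$ is false and there is no collinearity. The calculation is the familiar one behind the BIC penalty.

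**PROPOSITION 1.** *Let $g=n$ under both models. If $\|Q\mu\|^2=o(\log n)$, then $BF_{\gamma:\gamma'}\to\infty$ in probability.*

PROOF. Since $r_{\gamma'}\le r_\gamma$, we have
$$\frac{u+(1-u)r_\gamma}{u+(1-u)r_{\gamma'}}\ \le\ \frac{r_\gamma}{r_{\gamma'}}\ =\ 1+\frac{\|Qy\|^2}{RSS_{\gamma'}}.$$
With $u=1/(n+1)$, formula (2) therefore gives
$$\log BF_{\gamma:\gamma'}\ \ge\ \frac{m-p}2\log n-\frac{\nu\,\|Qy\|^2}{RSS_{\gamma'}}.$$
The mean of $\|Qy\|^2$ is $\|Q\mu\|^2+(m-p)\sigma^2=o(\log n)$. Also, $RSS_{\gamma'}/\sigma^2$ is a non-central $\chi^2_{n-q-m}$ variable, which is stochastically at least as large as a central one, so $\nu/RSS_{\gamma'}=O_p(1)$. Hence the subtracted term is $o_p(\log n)$. $\square$
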